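# When Tolerating Finitely Many Inaccuracies Implies Tolerating Infinitely Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that programs for a class of computable functions can be identified in the limit despite any finite number of inaccuracies in the data. Must the class remain identifiable when there are infinitely many inaccuracies, provided that they accumulate slowly enough?

We answer this question for noisy, incomplete and imperfect data, allowing $h(n)+O(1)$ inaccurate arguments up to $n$. For noisy data the answer is no: a single class tolerates all finite noise, but no unbounded $h$. For incomplete and imperfect data the answer is yes, and we determine exactly which $h$ work for all classes. The inverse of the busy beaver function is slow enough for imperfect data, but not for incomplete data. The characterizations cover explanatory identification with any anomaly bound, and behaviorally correct identification.

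## 1 Introduction

A scientist receives reports on the values of an unknown function and proposes a program after each report. In Gold's model [8], the scientist succeeds if the proposals settle on a program for the function. The reports may contain false values (*noisy* data), leave out true ones (*incomplete* data), or do both (*imperfect* data). Identification despite finitely many such inaccuracies was studied in [7, 12, 15].

Jain [9] objected that finitely many inaccuracies can affect only a bounded part of an infinite graph, and introduced criteria that restrict only their density. His Theorems 24 and 27 show that even uniform density zero is more harmful than finite inaccuracy. The noise used for Theorem 24, however, occupies the recursive set $\{2^n+1\mid n\geq 1\}$. The separation therefore leaves unclear whether the harm comes from there being infinitely many inaccuracies, or from the rate at which they occur.

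We examine this point by allowing $h(n)+O(1)$ inaccurate arguments up to $n$, where the *budget* $h$ is an arbitrary nondecreasing unbounded function. For which budgets does every class that tolerates finitely many inaccuracies also tolerate the budget? The question does not appear to have been considered before. The three kinds of data give three different answers.

- **Noisy data.** No budget works, and one class is a counterexample for all budgets.
- **Incomplete data.** A budget works exactly when no infinite set recursive in the halting problem fits within it.
- **Imperfect data.** Every budget that grows more slowly than all recursive budgets works if the number of anomalies in the final program is bounded in advance. This can fail if any finite number of anomalies is allowed, although the inverse busy beaver function still works. We give the exact condition in each case.

For finite inaccuracies, noise is the least harmful of the three kinds and imperfection the most harmful [7]. Yet it is tolerance of noise that cannot be extended. Our positive results are effective constructions, and the resulting machines need no access to $h$.

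Slowly growing corruption has recently been studied in other limit models. Mehrotra, Velegkas, Yu and Zhou [11] show that language generation tolerates a vanishing fraction of contamination, while dense generation can fail under infinite contamination however sparse. Li, Han, Jiang and Gao [10] show that, for contrastive data, every unbounded budget makes any two hypotheses confusable. Those papers count corrupt items along the input stream. We count along the domain of the function, as in [9], and our thresholds come from computability.

Sections 2 and 3 give the definitions and state the main theorem. Sections 4 and 5 prove its negative and positive parts. Section 6 compares the three kinds of inaccuracy.

## 2 Preliminaries

### 2.1 Notation

We follow [14] for recursion theory. Intervals are subsets of $\mathbb N=\{0,1,2,\ldots\}$, and "almost all" means all but finitely many. The characteristic function of $X$ is $\chi_X$, and $K$ is the halting problem. Finite sets are given by canonical indices. We fix an effective bijection $\langle\cdot,\cdot\rangle$ from pairs consisting of a number and a finite set onto $\mathbb N$.

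Let $\varphi$ be an acceptable programming system and $W_e$ the domain of $\varphi_e$. For $a\in\mathbb N$, we write $\eta=^a f$ if $\eta$ is undefined or differs from $f$ on at most $a$ arguments. For $a=*$, any finite number of such arguments is allowed. We identify functions with their graphs.

### 2.2 Information Sequences and Learning Machines

An *information sequence* is a finite or infinite sequence of pairs $(x,y)$, where $x$ is called the *argument* of the pair. Its *content* is the set of pairs occurring in it. We use $\rho,\sigma,\tau$ for finite sequences, $G$ for infinite ones, $G[n]$ for the initial segment of length $n$, and $\diamond$ for concatenation. Fix an effective list $\rho_0,\rho_1,\ldots$ in which every finite sequence occurs infinitely often.

Let $Z$ be a set of pairs. A sequence is *from* $Z$ if its content is included in $Z$. We write $Z|I$ for the pairs of $Z$ with argument in $I$. When used as a sequence, $f|I$ is listed in increasing order of arguments. The sets $f|(m,\infty)$ are the *tails* of $f$.

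A *machine* $\mathbf M$ is a total recursive map from finite sequences to programs.

### 2.3 Function Identification Paradigms

**Definition 1** [1, 2, 4, 8] Let $f$ be total and $a\in\mathbb N\cup\{*\}$. On $G$, the machine $\mathbf M$ succeeds for $f$ in the sense of

(a) $\mathbf{Ex}^a$, if $\mathbf M(G[n])$ converges to an $i$ with $\varphi_i=^a f$;

(b) $\mathbf{Bc}^a$, if $\varphi_{\mathbf M(G[n])}=^a f$ for almost all $n$.

We omit the superscript $0$. For negative results it is convenient to have a weak auxiliary criterion. Success in the sense of $\mathbf{Bd}$ means $\mathbf{Bc}^c$-success for some $c\in\mathbb N$, which may depend on $f$ and $G$. It follows from $\mathbf{Ex}^a$-success for any $a$, and from $\mathbf{Bc}^l$-success for any $l\in\mathbb N$. Each criterion forces $f$ to be recursive.

We use the locking sequence lemma of Blum and Blum in the following standard forms.

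**Lemma 2** [2, 12] *Let $Z$ be an infinite set of pairs.*

(a) *If $\mathbf M$ is $\mathbf{Ex}^a$-successful for $f$ on all sequences with content $Z$, there is a $\sigma$ from $Z$ such that $\varphi_{\mathbf M(\sigma)}=^a f$ and $\mathbf M(\sigma\diamond\tau)=\mathbf M(\sigma)$ for all $\tau$ from $Z$.*

(b) *If $\mathbf M$ is $\mathbf{Bc}$-successful for $f$ on all such sequences, there is a $\sigma$ from $Z$ such that $\varphi_{\mathbf M(\sigma\diamond\tau)}=f$ for all $\tau$ from $Z$.*

Such a $\sigma$ is called *locking* for $Z$.

## 3 Inaccurate Data

### 3.1 Finitely Many Inaccuracies

**Definition 3** [7, 12] $G$ is *$*$-imperfect* for $f$ if the symmetric difference of $\mathrm{content}(G)$ and $f$ is finite. Such a sequence is *$*$-noisy* if $f\subseteq\mathrm{content}(G)$, and *$*$-incomplete* if $\mathrm{content}(G)\subseteq f$.

### 3.2 Inaccuracies Within a Budget

**Definition 4** A *budget* is a nondecreasing unbounded function $h:\mathbb N\to\mathbb N$, not necessarily recursive. Relative to $h$, a set $B$ is *thin* if $\mathrm{card}(B\cap[0,n])\leq h(n)$ for all $n$. It is *sparse* if, for some $c$, this holds with $h(n)+c$ in place of $h(n)$.

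Subsets of thin sets are thin. Deleting the first $c$ elements shows that if $B$ is sparse, then $B\cap(k,\infty)$ is thin for almost all $k$.

**Definition 5** Let $\mathrm{Bad}(G,f)$ be the set of arguments of the pairs in the symmetric difference of $\mathrm{content}(G)$ and $f$.

(a) $G$ is *$h$-imperfect* for $f$ if $\mathrm{Bad}(G,f)$ is sparse.

(b) $G$ is *$h$-incomplete* for $f$ if it is $h$-imperfect and $\mathrm{content}(G)\subseteq f$.

(c) $G$ is *$h$-noisy* for $f$ if it is $h$-imperfect, $f\subseteq\mathrm{content}(G)$, and each argument receives finitely many values.

The finiteness requirement in (c) follows [9]. We write $\mathrm{Bad}$ when $G$ and $f$ are understood.

For a criterion $\mathbf{Cr}$, a machine $\mathbf N^h\mathbf{Cr}$-*identifies* a class if it succeeds in the sense of $\mathbf{Cr}$ for each member, on every $h$-noisy sequence for that member. The collection of classes so identifiable is $\mathbf N^h\mathbf{Cr}$. Incomplete and imperfect data give $\mathbf{In}^h\mathbf{Cr}$ and $\mathbf{Im}^h\mathbf{Cr}$, and Definition 3 gives the versions with $*$ in place of $h$.

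Finite sets are sparse, so each $h$-version is included in the corresponding $*$-version. If $h(n)/n\to0$, the $h$-version includes the density-zero version of [9].

### 3.3 Conditions on Budgets

**Definition 6** A *net* is an r.e. family of nonempty finite sets such that every infinite recursive set includes a member of the family. A *net sequence* is a uniform enumeration of nets $\mathcal F_0,\mathcal F_1,\ldots$ in which the members of $\mathcal F_k$ are subsets of $(k,\infty)$. We write $\mathcal F_{k,t}$ for the finite part of $\mathcal F_k$ listed within $t$ steps.

**Definition 7** We consider three conditions on a budget.

**(H1)** No infinite $K$-recursive set is thin.

**(H2)** There is a net sequence such that, for every recursive function $T$ and almost all $k$, no member of $\mathcal F_{k,T(k)}$ is thin.

**(H3)** There is a net with no thin member.

Informally, (H3) says that one can enumerate a plentiful supply of sets that exceed the budget. Condition (H2) permits mistakes in the enumeration, provided that they come extremely late.

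Under (H3), restricting the net to its members above $k$ gives a net sequence with no thin members. Thus (H3) implies (H2). In turn, (H2) implies that no infinite recursive set $X$ is thin: let $T(k)$ be the first step at which $\mathcal F_k$ lists a subset of $X$.

The following is our main result. Section 6 shows that all three conditions hold for sufficiently slow budgets, and that no two are equivalent.

**Theorem 8** *Let $h$ be a budget.*

(a) *If $\mathbf{Cr}$ is $\mathbf{Ex}^a$ with $a\in\mathbb N\cup\{*\}$, or $\mathbf{Bc}^l$ with $l\in\mathbb N$, then $\mathbf N^h\mathbf{Cr}\neq\mathbf N^*\mathbf{Cr}$.*

(b) *If $\mathbf{Cr}$ is $\mathbf{Ex}^a$ with $a\in\mathbb N\cup\{*\}$, or $\mathbf{Bc}$, then $\mathbf{In}^h\mathbf{Cr}=\mathbf{In}^*\mathbf{Cr}$ if and only if (H1) holds.*

(c) *If $\mathbf{Cr}$ is $\mathbf{Ex}^a$ with $a\in\mathbb N$, or $\mathbf{Bc}$, then $\mathbf{Im}^h\mathbf{Cr}=\mathbf{Im}^*\mathbf{Cr}$ if and only if (H2) holds.*

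(d) *$\mathbf{Im}^h\mathbf{Ex}^*=\mathbf{Im}^*\mathbf{Ex}^*$ if and only if (H3) holds.*

## 4 Separation Results

Our separating classes are self-referential, in the manner of [2, 4, 9]. For the first two, read the value $f(x)=\langle i,D\rangle$ as saying that $x$ *proposes* the program $i$ and *revokes* the arguments in $D$. An argument is *live* if no argument revokes it.

Let $\mathcal C_0$ consist of the total functions $f$ with infinitely many live arguments, all of which propose programs for $f$. Let $\mathcal C_1$ consist of the members of $\mathcal C_0$ in which every revoked argument is revoked by infinitely many arguments.

The first theorem shows that infinite noise can be fatal however widely it is spaced.

**Theorem 9** *$\mathcal C_0\in\mathbf N^*\mathbf{Ex}-\mathbf N^h\mathbf{Bd}$ for every budget $h$.*

PROOF.

**Claim 10** $\mathcal C_0\in\mathbf N^*\mathbf{Ex}$.

PROOF. Output the proposal of the least argument that has received exactly one value and is revoked by no pair seen so far (output $0$ if there is none). Finite noise disqualifies only finitely many live arguments. So there is a least argument that qualifies on the whole sequence, and the machine converges to its proposal. Since every true pair appears, this argument is live and its value is true. $\square$

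**Claim 11** $\mathcal C_0\notin\mathbf N^h\mathbf{Bd}$.

PROOF. Suppose $\mathbf M$ identifies $\mathcal C_0$ in this sense. The operator recursion theorem [3] provides a one-to-one recursive $p$ for the following construction of $f=\varphi_{p(0)}$ and $g_s=\varphi_{p(s+1)}$. Before stage $s$, the function $f$ is defined on $[0,x_s)$ and revokes only arguments in that interval. Initially $x_0=0$.

*Stage $s$.*

1. Let $g_s$ agree with $f$ below $x_s$. Put $g_s(x_s)=\langle p(s+1),[0,x_s]\rangle$, and $g_s(x)=\langle p(s+1),\emptyset\rangle$ for $x>x_s$.
2. Search for $n_s>x_s$ and $s+1$ arguments $\geq n_s$ on which the program $\mathbf M(\rho_s\diamond g_s|[0,n_s))$ converges and agrees with $g_s$. Let $y$ be the largest of these arguments.
3. Put $f(x_s)=\langle p(0),\emptyset\rangle$. Let $f$ agree with $g_s$ on $(x_s,n_s)$. Put $f(x)=\langle p(0),(x_s,n_s)\rangle$ for $n_s\leq x\leq y$, and set $x_{s+1}=y+1$.

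*End stage $s$.*

We have $g_s\in\mathcal C_0$, and $\rho_s$ followed by the graph of $g_s$ is $*$-noisy for $g_s$. Hence step 2 terminates, and $f$ is total. Each $x_s$ is live in $f$, and every live argument proposes $p(0)$. Thus $f\in\mathcal C_0$.

The program found at stage $s$ makes more than $s$ errors on $f$. However, $g_s|[0,n_s)$ disagrees with $f$ only at $x_s$.

Now build a sequence $G$, not necessarily effectively. Let $\sigma_0$ be empty. Given $\sigma_j$, choose $s$ larger than all earlier choices with $\rho_s=\sigma_j$ and $h(x_s)>j$. Put $\sigma_{j+1}=\sigma_j\diamond g_s|[0,n_s)$.

The limit $G$ contains all of $f$, and its false pairs have the chosen $x_s$ as arguments. These form a thin set. So $G$ is $h$-noisy for $f$, and $\mathbf M$ is not $\mathbf{Bd}$-successful on it. $\square$ ∎

For omissions, we arrange that the live arguments are rare enough to be omitted altogether.

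**Theorem 12** *If (H1) fails, then $\mathcal C_1\in\mathbf{In}^*\mathbf{Ex}-\mathbf{In}^h\mathbf{Bd}$.*

PROOF. On $*$-incomplete data for a member of $\mathcal C_1$, some live argument appears, and every revoked argument is eventually seen to be revoked. Hence the machine of Claim 10 succeeds.

Let $\{b_0<b_1<\cdots\}$ be thin and $K$-recursive. By the limit lemma there is a recursive $\gamma(j,s)$, nondecreasing in $s$, with a finite limit $\gamma(j)\geq b_j$.

Suppose $\mathbf M$ $\mathbf{In}^h\mathbf{Bd}$-identifies $\mathcal C_1$. We again construct $f=\varphi_{p(0)}$ and $g_s=\varphi_{p(s+1)}$. Before stage $s$, the function $f$ is defined on $[0,x_s)$, which is partitioned into sets $L_s$ and $D_s$. We maintain three properties:

- The arguments in $L_s$ propose $p(0)$.
- Only arguments in $D_s$ have been revoked.
- The sequence $\sigma_s$ has content $f|D_s$.

Initially $x_0=0$ and $\sigma_0$ is empty.

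*Stage $s$.*

1. Let $g_s$ agree with $f$ on $D_s$ and have value $\langle p(s+1),D_s\rangle$ elsewhere.
2. Search for $n>x_s$ and $s+1$ arguments $\geq n$ on which the program $\mathbf M(\sigma_s\diamond g_s|[x_s,n))$ converges and agrees with $g_s$. Let $y$ be the largest of them.
3. Let $f$ agree with $g_s$ on $[x_s,n)$ and have value $\langle p(0),D_s\rangle$ on $[n,y]$. Set $x_{s+1}=y+1$.
4. List $L_s\cup\{y\}$ as $l_0<l_1<\cdots$. Let $L_{s+1}$ be its longest initial part in which every entry satisfies $l_j\geq\gamma(j,s)$. Put $D_{s+1}=[0,y]-L_{s+1}$.
5. Extend $\sigma_s\diamond g_s|[x_s,n)$ to a sequence $\sigma_{s+1}$ with content $f|D_{s+1}$.

*End stage $s$.*

Here $g_s\in\mathcal C_1$, and $\sigma_s\diamond g_s|[x_s,\infty)$ presents $g_s$ with only $L_s$ omitted. So step 2 terminates. Step 5 is possible because $D_s\cup[x_s,n)\subseteq D_{s+1}$.

We show by induction that each position $j$ of $L_s$ eventually holds a fixed entry, at least $\gamma(j)$. Wait until the earlier positions have settled, $\gamma(j,s)=\gamma(j)$, and $x_s\geq\gamma(j)$. The list in step 4 then has an entry in position $j$. If that entry is at least $\gamma(j)$, it stays forever. Otherwise it is removed along with all later entries, and the next stage supplies one that stays.

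Thus $L=\mathbb N-\bigcup_sD_s$ is infinite and thin. It is the set of live arguments of $f$, and every other argument is revoked infinitely often. Hence $f\in\mathcal C_1$, and $\bigcup_s\sigma_s$ is $h$-incomplete for $f$. On this sequence, the conjecture found at stage $s$ makes more than $s$ errors, a contradiction. ∎

For imperfect data we extract nets from a successful machine. Given $k$ and $F\subseteq(k,\infty)$, let $F^{-}$ be $F$ without its $k$ least elements; it is empty if $F$ has at most $k$ elements. Put
$$\tau(k,F,v,n)=(v\chi_{F^{-}})\,|\,(k,n].$$
The deleted elements leave room in the budget for earlier errors.

**Lemma 13** *If $B\subseteq[0,k]$ and $F\subseteq(k,\infty)$ are thin and $\mathrm{card}(B)\leq k$, then $B\cup F^{-}$ is thin.*

PROOF. If $F^{-}\cap[0,n]$ is empty, only $B$ contributes to the count up to $n$. Otherwise the count is at most $k+\mathrm{card}(F^{-}\cap[0,n])=\mathrm{card}(F\cap[0,n])$. ∎

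**Theorem 14** *If (H2) fails, then $\mathbf{Im}^*\mathbf{Ex}-\mathbf{Im}^h\mathbf{Bd}\neq\emptyset$.*

PROOF. Let
$$\mathcal C_2=\{(e+1)\chi_X\mid X\text{ is infinite and }\varphi_e=(e+1)\chi_X\}.$$
By the recursion theorem, each infinite recursive $X$ occurs here with infinitely many $e$. To $\mathbf{Im}^*\mathbf{Ex}$-identify the class, find the lexicographically largest pair $(x,v)$ seen with $v\neq0$, and output $v-1$.

Suppose $\mathbf M$ $\mathbf{Im}^h\mathbf{Bd}$-identifies $\mathcal C_2$. Put a nonempty finite $F\subseteq(k,\infty)$ into $\mathcal F_k$ if, for every $j\leq k$, there are $v>k$ and $n$ such that the program
$$\mathbf M(\rho_j\diamond\tau(k,F,v,n))$$
takes the value $v$ on more than $k$ arguments. Delay the enumeration so that members of $\mathcal F_{k,t}$ have witnesses with $n\leq t$.

Each $\mathcal F_k$ is a net. Indeed, let $X\subseteq(k,\infty)$ be infinite and recursive, and choose $g=v\chi_{X^{-}}\in\mathcal C_2$ with $v>k$. Each sequence $\rho_j\diamond g|(k,\infty)$ is $*$-imperfect for $g$, so almost all conjectures on it take the value $v$ infinitely often. Thus $X\cap(k,n]\in\mathcal F_k$ for large $n$.

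Since (H2) fails, there is a recursive $T$ such that $\mathcal F_{k,T(k)}$ has a thin member for infinitely many $k$. We may assume that $T$ is strictly increasing and $T(k)>k$.

Put $m_0=0$ and $m_{i+1}=T(m_i)$. Each interval $(k,T(k)]$ contains at most one $m_i$. Hence one of the sets $\{m_{2i}\mid i\in\mathbb N\}$ and $\{m_{2i+1}\mid i\in\mathbb N\}$, say $X$, misses $(k,T(k)]$ for infinitely many of these $k$. Call those $k$ *suitable*, and choose $f=(e+1)\chi_X\in\mathcal C_2$.

We build $G$ in rounds, keeping the set of arguments of its false pairs thin. Suppose $\rho_j$ has been built. Choose a suitable $k$ exceeding $e$, $j$, all earlier choices, the length of $\rho_j$, and all its arguments. Take a thin $F\in\mathcal F_{k,T(k)}$, with witnesses $v$ and $n\leq T(k)$ for $j$. Append $\tau(k,F,v,n)$ and then $f|[0,k]$.

Since $f$ vanishes on $(k,n]$, the new false pairs have arguments in $F^{-}$. Lemma 13 preserves thinness. The limit contains all of $f$, so it is $h$-imperfect for $f$. But $v>e+1$ is not a value of $f$, so the round using $k$ contains a conjecture with more than $k$ errors. This contradicts $\mathbf{Bd}$-success. ∎

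When any finite number of anomalies is allowed, the stronger condition is necessary.

**Theorem 15** *If $\mathbf{Im}^h\mathbf{Ex}^*=\mathbf{Im}^*\mathbf{Ex}^*$, then (H3) holds.*

PROOF. Enumerate each $W_e$ so that at most one element enters at each stage, and $x$ does not enter before stage $x$. Let $Y_e$ be the set of stages at which a new element enters. The sets $Y_e$ are uniformly recursive. Let $\mathcal C_3$ consist of the zero function $\mathbf 0$ and the functions $(e+1)\chi_{Y_e}$ with $Y_e$ infinite.

**Claim 16** $\mathcal C_3\in\mathbf{Im}^*\mathbf{Ex}^*$.

PROOF. Output a fixed program for $\mathbf0$ until a nonzero value appears. Thereafter let $(x,e+1)$ be the lexicographically largest pair seen with nonzero value. If a pair $(z,0)$ with $z>x$ and $z\in Y_e$ has appeared, output the program for $\mathbf0$. Otherwise output a canonical program for $(e+1)\chi_{Y_e}$.

For a nonzero target, $x$ eventually exceeds all inaccurate arguments, and the conjecture is then correct and constant. For the target $\mathbf0$, the pair $(x,e+1)$ stabilizes if it exists. If $Y_e$ is infinite, the machine then settles on $\mathbf0$. If $Y_e$ is finite, it settles on one of two programs, both correct almost everywhere. $\square$

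So some $\mathbf M$ $\mathbf{Im}^h\mathbf{Ex}^*$-identifies $\mathcal C_3$.

**Claim 17** *There are $\rho$ and $k$ such that $\varphi_{\mathbf M(\rho)}=^*\mathbf0$ and $\mathbf M(\rho\diamond\tau(k,F,v,n))=\mathbf M(\rho)$ for all $v,n$ and all finite thin $F\subseteq(k,\infty)$.*

PROOF. Otherwise build a sequence in rounds. In round $i$, append $\mathbf0|[0,n]$, with $n\geq i$ so large that the resulting sequence $\rho$ satisfies $\varphi_{\mathbf M(\rho)}=^*\mathbf0$. Choose $k$ above the length and the arguments of $\rho$. Then append a sequence $\tau(k,F,v,n')$, with $F$ thin, that changes the conjecture. By Lemma 13 the limit is $h$-imperfect for $\mathbf0$, but $\mathbf M$ diverges on it. $\square$

Fix such $\rho$ and $k$. Let $\mathcal E$ be the r.e. family of nonempty finite $F\subseteq(k,\infty)$ for which $\mathbf M(\rho\diamond\tau(k,F,v,n))\neq\mathbf M(\rho)$ for some $v,n$. No member of $\mathcal E$ is thin.

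Suppose $Y_e$ is infinite, and put $X=Y_e\cap(k,\infty)$. The sequence $\rho\diamond((e+1)\chi_{X^{-}})|(k,\infty)$ is $*$-imperfect for $(e+1)\chi_{Y_e}$, which is not a finite variant of $\mathbf0$. Hence $X\cap(k,n]\in\mathcal E$ for large $n$.

For every $e$ and every $F\in\mathcal E$ with $F\subseteq Y_e$, enumerate the set of elements that enter $W_e$ at the stages in $F$. Every infinite $W_e$ includes such a set, so these sets form a net. Each is the image of a non-thin set under an injection that increases no element, and so is not thin. ∎

## 5 Simulation Results

In this section $\mathbf M$ tolerates finitely many inaccuracies on a given class, $f$ belongs to that class, and $G$ is the input to the new machine.

Most of the new machines work with an effective list of *hypotheses*. A hypothesis may be permanently *refuted* by a finite computation on an initial segment of $G$. The machine follows the first hypothesis not yet refuted. If some hypothesis *survives* forever, the machine eventually follows a fixed survivor.

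A *test* is an r.e. family of finite sets of pairs. A set $Z$ *passes* the test if it includes a member of the family. We specify tests by saying which sets pass them. A test *recurs in $f$* if every tail of $f$ passes it. A finite conjunction of recurring tests also recurs. Our basic example is
$$P_\sigma:\quad \mathbf M(\sigma\diamond\tau)\neq\mathbf M(\sigma)\text{ for some }\tau\text{ from }Z.$$

Part (a) of the next lemma is the classical argument relating growth rates to hyperimmunity (see [14]).

**Lemma 18** (a) *Suppose no infinite $A$-recursive set is thin. If $U_i\subseteq(i,\infty)$ is an $A$-recursive sequence of finite sets, then every sparse set misses infinitely many $U_i$.*

(b) *Suppose no infinite recursive set is thin. If $P$ recurs in $f$ and $G$ is $h$-imperfect for $f$, then $\mathrm{content}(G)|(m,\infty)$ passes $P$ for every $m$.*

PROOF. (a) Suppose a sparse $B$ meets almost all $U_i$. Choose $k$ such that $B\cap(k,\infty)$ is thin and meets every $U_i$ with $i\geq k$. Recursively in $A$, select infinitely many of these sets, each lying wholly above the previous one. Their maxima form an infinite $A$-recursive thin set, a contradiction.

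(b) For each $i$, search for a member of $P$ included in $f|(i,\infty)$. Apply (a) to their sets of arguments and to $\mathrm{Bad}$. ∎

### 5.1 Incomplete Data

Omissions can hide a locking sequence, or hide the evidence against a wrong conjecture. Under (H1) they cannot do either permanently.

**Theorem 19** *Under (H1), $\mathbf{In}^*\mathbf{Ex}^a\subseteq\mathbf{In}^h\mathbf{Ex}^a$ for all $a\in\mathbb N\cup\{*\}$, and $\mathbf{In}^*\mathbf{Bc}\subseteq\mathbf{In}^h\mathbf{Bc}$.*

PROOF. First consider $\mathbf{Ex}^a$. A hypothesis $(\sigma,m,t)$ has conjecture $\mathbf M(\sigma)$. It is refuted if $\sigma$ is not from $\mathrm{content}(G[t])$, or if $\mathrm{content}(G)|(m,\infty)$ passes $P_\sigma$.

By Lemma 2, for each $m$ there is a $\sigma_m$ from $f|(m,\infty)$ such that this tail does not pass $P_{\sigma_m}$. The property is co-r.e., so $\sigma_m$ can be found recursively in $K$. By Lemma 18(a), infinitely many $\sigma_m$ have no argument in $\mathrm{Bad}$. Each of these yields a survivor.

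Let $(\sigma,m,t)$ be any survivor. Then $\sigma$ followed by any tail of $f$ is $*$-incomplete for $f$. If $\varphi_{\mathbf M(\sigma)}\neq^a f$, it follows that $P_\sigma$ recurs in $f$. Lemma 18(b) then gives a refutation. So every survivor has a correct conjecture.

For $\mathbf{Bc}$, replace $P_\sigma$ by the following test: for some $\tau,\tau'$ from $Z$, the programs $\mathbf M(\sigma\diamond\tau)$ and $\mathbf M(\sigma\diamond\tau')$ converge to different values on some argument. A survivor exists as before, now by Lemma 2(b). For any survivor, the relation
$$\eta=\bigcup\{\varphi_{\mathbf M(\sigma\diamond\tau)}\mid \tau\text{ is from }\mathrm{content}(G)|(m,\infty)\}$$
is single-valued. For each $x$, the test "$\varphi_{\mathbf M(\sigma\diamond\tau)}(x)=f(x)$ for some $\tau$ from $Z$" recurs in $f$. Lemma 18(b) therefore gives $\eta=f$.

The new machine enumerates $\eta$ for its current hypothesis and runs $\mathbf M$ on the longest initial segment obtained. Eventually these are initial segments of $f$ with lengths tending to infinity. ∎

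### 5.2 Imperfect Data

False pairs can supply evidence against a correct conjecture. We therefore ask for the evidence to be repeated in more places than the budget can corrupt.

Fix a net sequence. The *cells* of a member $F=\{x_1<\cdots<x_j\}$ of $\mathcal F_k$ are the intervals $(k,x_1],(x_1,x_2],\ldots,(x_{j-1},x_j]$. A set $Z$ passes $P$ *along* $F$ if $Z|I$ passes $P$ for every cell $I$. Let $P^{(k)}$ be the test "$Z$ passes $P$ along some member of $\mathcal F_k$".

**Lemma 20** (a) *If $B\cap(k,\infty)$ is thin and $F\in\mathcal F_k$ is not thin, then $B$ misses a cell of $F$.*

(b) *If $P$ recurs in $f$, so does $P^{(k)}$.*

PROOF. (a) If $B$ met every cell, then $\mathrm{card}(F\cap[0,n])\leq\mathrm{card}(B\cap(k,n])$ for every $n$.

(b) Given $m$, effectively find $\max(k,m)=n_0<n_1<\cdots$ such that every $f|(n_i,n_{i+1}]$ passes $P$. Some $F\in\mathcal F_k$ is included in $\{n_1,n_2,\ldots\}$. Each of its cells includes one of these intervals, so $f|(m,\infty)$ passes $P$ along $F$. ∎

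Suppose $\mathbf M$ $\mathbf{Im}^*\mathbf{Ex}^a$-identifies $f$. Any finite sequence followed by a tail of $f$ is $*$-imperfect for $f$. Hence, for every $\sigma$,
$$\varphi_{\mathbf M(\sigma)}\neq^a f\quad\Longrightarrow\quad P_\sigma\text{ recurs in }f.\tag{1}$$

**Theorem 21** *Under (H3), $\mathbf{Im}^*\mathbf{Ex}^*\subseteq\mathbf{Im}^h\mathbf{Ex}^*$.*

PROOF. Use a net sequence without thin members. The hypothesis $(\sigma,k)$ has conjecture $\mathbf M(\sigma)$, and is refuted if $\mathrm{content}(G)$ passes $P_\sigma^{(k)}$.

If $\sigma$ is locking for $f$ and $\mathrm{Bad}\cap(k,\infty)$ is thin, the hypothesis survives by Lemma 20(a). A hypothesis with a wrong conjecture is refuted, by (1) and Lemmas 20(b) and 18(b). ∎

Under (H2), members of a net can be trusted only if they are listed within a recursive time bound. In the next proof each hypothesis supplies its own bound, and a wrong hypothesis is refuted whether or not its bound is total.

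**Theorem 22** *Under (H2), $\mathbf{Im}^*\mathbf{Ex}^a\subseteq\mathbf{Im}^h\mathbf{Ex}^a$ for every $a\in\mathbb N$.*

PROOF. Use a net sequence witnessing (H2). Consider the following procedure on input $(e,k)$.

1. Compute $\varphi_e(0),\ldots,\varphi_e(k)$.
2. Let $S_{e,k}$ consist of the $j\leq k$ such that, for more than $a$ arguments $x\leq k$, the program $\mathbf M(\rho_j)$ halts on $x$ within $k$ steps with a value other than $\varphi_e(x)$.
3. Search for $t$ and $F\in\mathcal F_{k,t}$ such that $\varphi_e$ passes all the tests $P_{\rho_j}$, $j\in S_{e,k}$, along $F$. Having found them, wait $t$ further steps and halt.

Let $q(e,k)$ be the running time, possibly infinite. The relation $t\leq q(e,k)$ is decidable. Let $Q_{\sigma,e}$ be the test that $Z$ either passes $P_\sigma$, or contains a pair $(x,y)$ with $\varphi_e(x)$ defined and different from $y$.

A hypothesis $(\sigma,e,m)$ has conjecture $\mathbf M(\sigma)$. It is refuted in either of two events.

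**(R1)** The graph of $\varphi_e$ passes $P_\sigma$.

**(R2)** For some $k\geq m$, some finite $t\leq q(e,k)$ and some $F\in\mathcal F_{k,t}$, the content of $G$ passes $Q_{\sigma,e}$ along $F$.

**Claim 23** *Some hypothesis survives.*

PROOF. Let $\sigma$ be locking for $f$, and let $\varphi_e=f$. Then (R1) does not occur. For $j\in S_{e,k}$, the test $P_{\rho_j}$ recurs in $f$ by (1). So step 3 terminates by Lemma 20(b), and $k\mapsto q(e,k)$ is a total recursive function.

Choose $m$ such that $\mathrm{Bad}\cap(m,\infty)$ is thin and $\mathcal F_{k,q(e,k)}$ has no thin member for $k\geq m$. By Lemma 20(a), any $F$ eligible in (R2) has a cell on which $G$ is accurate. No subset of $f$ passes $Q_{\sigma,e}$, so (R2) does not occur. $\square$

**Claim 24** *Every survivor $(\sigma,e,m)$ satisfies $\varphi_{\mathbf M(\sigma)}=^a f$.*

PROOF. Otherwise $P_\sigma$ recurs in $f$, by (1).

*Case 1:* $q(e,k)=\infty$ for some $k\geq m$. By Lemmas 20(b) and 18(b), the content of $G$ passes $P_\sigma^{(k)}$. Thus (R2) occurs.

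*Case 2:* $q(e,k)$ is finite for all $k\geq m$. Then $\varphi_e$ is total. It includes no tail of $f$, since (R1) does not occur. Hence it differs from $f$ infinitely often.

Let $\rho_j$ be locking for $f$. The program $\mathbf M(\rho_j)$ computes $f$ almost everywhere, so $j\in S_{e,k}$ for almost all $k$. Let $F_k$ be the set found in step 3. As $f$ does not pass $P_{\rho_j}$, for almost all $k$ every cell of $F_k$ contains an argument at which $\varphi_e$ and $f$ differ.

By Lemma 18(a), infinitely many intervals $(k,\max F_k]$ miss $\mathrm{Bad}$. For a sufficiently large such $k$, the data contradict $\varphi_e$ in every cell of $F_k$. Since $F_k\in\mathcal F_{k,q(e,k)}$, again (R2) occurs. $\square$ ∎

A $\mathbf{Bc}$-machine need not settle on a program, so the preceding method is unavailable. Instead we repair the data until only finitely many errors remain. The proof asks for agreement over many possible initial segments; related devices occur in [5, 6].

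**Theorem 25** *Under (H2), $\mathbf{Im}^*\mathbf{Bc}\subseteq\mathbf{Im}^h\mathbf{Bc}$.*

PROOF. Use a net sequence witnessing (H2). Define the test
$$R_{k,x,y}:\quad\text{for every }j\leq k\text{ there is a }\tau\text{ from }Z\text{ with }\varphi_{\mathbf M(\rho_j\diamond\tau)}(x)=y.$$
The test $R_{k,x,f(x)}$ recurs in $f$. If some $\rho_j$ with $j\leq k$ is locking for $f$, then $f$ passes no $R_{k,x,y}$ with $y\neq f(x)$.

A *$k$-certificate for $(x,y)$* consists of a member $F$ of $\mathcal F_k$ and a finite set $Z$ that passes $R_{k,x,y}$ along $F$. It *lies in* any set of pairs that includes $Z$. Enumerate all certificates, together with their parameters $k,x,y$, so that those listed within $t$ steps have $F\in\mathcal F_{k,t}$.

To compute $f'(x)$ from $G$, search for $k\geq x$, $t$ and $s$ satisfying these two conditions.

**(D1)** For exactly one $y$, some $k$-certificate for $(x,y)$ listed within $t$ steps lies in $\mathrm{content}(G[s])$.

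**(D2)** Every member of $\mathcal F_{k,t}$ has a cell all of whose elements occur as arguments in $G[s]$.

Then put $f'(x)=y$. Condition (D2) protects against a sequence that delays the true certificates.

**Claim 26** *$f'$ is total and $f'=^*f$.*

PROOF. For each $k$, apply Lemma 20(b) three times, starting with the conjunction of the tests $R_{k,x,f(x)}$ for $x\leq k$. This shows that the following finite collection exists:

- a set $E\in\mathcal F_k$;
- for each cell $J$ of $E$, a set $E_J\in\mathcal F_k$;
- for each such $J$, each cell $I$ of $E_J$ and each $x\leq k$, a $k$-certificate for $(x,f(x))$ lying in $f|(I\cap J)$.

Since $f$ is recursive, such a collection can be found effectively from $k$. Let $T(k)$ be a recursive bound on the steps at which its sets and certificates are listed.

Take $k$ so large that $\mathcal F_{k,T(k)}$ has no thin member, $\mathrm{Bad}\cap(k,\infty)$ is thin, and some $\rho_j$ with $j\leq k$ is locking for $f$. By Lemma 20(a), every member of $\mathcal F_{k,T(k)}$ has a cell that misses $\mathrm{Bad}$. For $x\leq k$, this has three consequences.

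(i) If a $k$-certificate for $(x,y)$ is listed within $T(k)$ steps and lies in $\mathrm{content}(G)$, then $y=f(x)$. Indeed, its part on an accurate cell is a subset of $f$ that passes $R_{k,x,y}$.

(ii) If $t\geq T(k)$ and (D2) holds, then a $k$-certificate for $(x,f(x))$ listed within $T(k)$ steps lies in $\mathrm{content}(G[s])$. To see this, use (D2) to choose a cell $J$ of $E$ whose arguments have all appeared. Then choose a cell $I$ of $E_J$ that misses $\mathrm{Bad}$. We have $f|(I\cap J)\subseteq\mathrm{content}(G[s])$.

(iii) For $t=T(k)$, condition (D2) holds for all large $s$, because every argument outside $\mathrm{Bad}$ eventually appears.

Thus, for any $x$, both conditions hold with $k$ large, $t=T(k)$ and $s$ large. So $f'$ is total.

For almost all $x$, statements (i) and (ii) apply to every $k\geq x$. If the search then stops with $t\leq T(k)$, its answer is correct by (i). If it stops with $t>T(k)$, its answer is correct by (ii) and the uniqueness in (D1). $\square$

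The graph of $f'$ is therefore $*$-imperfect for $f$. The new machine runs $\mathbf M$ on the longest initial segment of $f'$ computed so far. ∎

Theorem 8 now follows. Part (a) comes from Theorem 9, part (b) from Theorems 12 and 19, part (c) from Theorems 14, 22 and 25, and part (d) from Theorems 15 and 21.

## 6 Comparison Between the Types of Inaccuracies

Define a version of Radó's busy beaver function [13] and its inverse by
$$\Sigma(k)=k+\max\{\varphi_i(j)\mid i,j\leq k,\ \varphi_i(j)\text{ defined}\},\qquad \beta(n)=\min\{k\mid\Sigma(k)\geq n\},$$
where $\max\emptyset=0$. The next theorem locates our conditions among growth rates. It also shows that the implication from (H3) to (H2) is the only implication between two of them.

**Theorem 27**

(a) *Recursive budgets satisfy none of the conditions, and $K$-recursive budgets fail (H1).*

(b) *A budget that is eventually bounded by each recursive budget satisfies (H2).*

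(c) *The budget $\beta$ satisfies (H3), but not (H1).*

(d) *There is a budget $h_0$ such that every budget $h\leq h_0$ satisfies all three conditions.*

(e) *Some budget as in (b) fails (H3).*

(f) *Some budget satisfies (H1), but not (H2).*

**Corollary 28** *For every $a\in\mathbb N\cup\{*\}$,*
$$\mathbf{Im}^{\beta}\mathbf{Ex}^a=\mathbf{Im}^*\mathbf{Ex}^a\qquad\text{and}\qquad\mathbf{In}^{\beta}\mathbf{Ex}^a\neq\mathbf{In}^*\mathbf{Ex}^a.$$
*There is another budget for which the roles of incomplete and imperfect data are reversed.*

PROOF OF THEOREM 27. (a) Recursively in $h$, choose $x_0<x_1<\cdots$ with $h(x_j)>j$. These form an infinite thin set.

(b) Let $\mathcal F_k$ consist of all $(k+1)$-element subsets of $(k,\infty)$, listing $F$ no earlier than step $\max F$. It suffices to consider strictly increasing recursive $T$. Comparing $h$ with the recursive budget $n\mapsto\min\{k\mid T(k)\geq n\}$ gives $h(T(k))\leq k$ for almost all $k$. For those $k$, no member of $\mathcal F_{k,T(k)}$ is thin.

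(c) Enumerate $\{\varphi_i(0),\ldots,\varphi_i(i)\}$ whenever these $i+1$ values are defined and distinct. This gives a net. The values are at most $\Sigma(i)$, while $\beta(\Sigma(i))\leq i$, so no member is thin. Since $\beta$ is $K$-recursive, it fails (H1).

(d) There are only countably many $K$-recursive budgets, so some budget $h_0\leq\beta$ is eventually bounded by each of them. If $S$ is infinite and $K$-recursive, comparison with $\lfloor\mathrm{card}(S\cap[0,n])/2\rfloor$ shows that $S$ is not thin for $h_0$. Lowering a budget creates no new thin sets, so (c) completes the argument.

For the remaining parts, take $h(n)=\mathrm{card}(H\cap[0,n])$ for a suitable infinite set $H$. Every subset of $H$ is then thin.

(e) List, noneffectively, all nets $\mathcal E_i$ and all recursive budgets $r_i$. Having chosen finite sets $F_0,\ldots,F_{i-1}$, choose an infinite recursive $X_i$ above them, so widely spaced that
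$$\mathrm{card}\big((F_0\cup\cdots\cup F_{i-1}\cup X_i)\cap[0,n]\big)\leq\min_{j\leq i}r_j(n)\qquad\text{for all }n\geq\min X_i.$$
Choose $F_i\in\mathcal E_i$ inside $X_i$, and let $H=\bigcup_iF_i$. Then $h(n)\leq r_i(n)$ for $n\geq\min F_i$, and every net has a thin member.

(f) For a net sequence, let $F_k$ be the first member listed in $\mathcal F_k$. The sets $H$ that include infinitely many $F_k$ form a comeager class, because $F_k\subseteq(k,\infty)$. For such $H$ the sequence does not witness (H2), as the listing time of $F_k$ is recursive in $k$.

For each infinite $K$-recursive $S$, the sets $H$ with $\mathrm{card}(H\cap[0,n])<\mathrm{card}(S\cap[0,n])$ for some $n$ form a dense open class. There are countably many net sequences and countably many $S$. The Baire category theorem supplies an $H$ in all of these classes. ∎

Finally, Fulk and Jain [7] showed that tolerance of finitely many omissions implies tolerance of finite noise. Despite Theorem 9, this conclusion can be strengthened to infinite noise.

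**Theorem 29** *Under (H1) and (H3), $\mathbf{In}^*\mathbf{Ex}^a\subseteq\mathbf N^h\mathbf{Ex}^a$ for every $a\in\mathbb N\cup\{*\}$.*

PROOF. Use a net sequence without thin members. A hypothesis $(\sigma,k,t)$ has conjecture $\mathbf M(\sigma)$. It is refuted if $\sigma$ is not from $\mathrm{content}(G[t])$, if an argument of $\sigma$ receives two values in $G$, or if $\mathrm{content}(G)$ passes $P_\sigma^{(k)}$.

Take the sequences $\sigma_k$ from the proof of Theorem 19. By Lemma 18(a), there is a $k$ such that $\sigma_k$ has no argument in $\mathrm{Bad}$ and $\mathrm{Bad}\cap(k,\infty)$ is thin. By Lemma 20(a), this yields a survivor.

In any survivor, $\sigma$ is from $f$, because $G$ contains every true pair. If its conjecture were wrong, $P_\sigma$ would recur in $f$. Lemmas 20(b) and 18(b) would then give a refutation. ∎

## 7 Conclusions

For incomplete and imperfect data, finite inaccuracy is a less restrictive model than it first appears. Under the criteria in Theorem 8(b)–(d), it defines the same learnable classes as a sufficiently slow unbounded budget. For noisy data, the passage from finite to infinite inaccuracy always loses some classes.

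For $\mathbf{Bc}^l$ with $0<l<\infty$, Theorems 12 and 14 show that (H1) and (H2) remain necessary for incomplete and imperfect data, respectively. We have not determined whether they are sufficient, and we have not treated $\mathbf{Bc}^*$.
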